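# Using Overlays of Envelopes to Bound Unions of Inflated Curves and Codimension-Two Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of vertices of a union of $n$ inflated sets, meaning Minkowski sums of Euclidean balls with semialgebraic sets of constant description complexity. For curves in $\mathbb R^3$ with arbitrary radii, the bound is $O(n^{2+\varepsilon})$. For sets of dimension at most $d-2$ in $\mathbb R^d$, with radii within a constant factor of each other, it is $O(n^{d-1+\varepsilon})$. Both exponents are optimal up to $\varepsilon$. To reach every fixed dimension, we prove that the overlay of a constant number of lower envelopes of $n$ constant-complexity semialgebraic functions of $m$ variables has $O(n^{m+\varepsilon})$ vertices. This was previously known for two envelopes with $m\le3$. The vertex counts assume general position, but the combinatorial theorems behind them do not.

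# Chapter 1. Introduction

Inflating a set by a ball describes everything within a given distance of it. Inflated sets appear as margins in learning, as exposure zones around trajectories, and as forbidden positions in motion planning. Watkins [17] studied inflated polynomials by expressing membership in the existential theory of the reals, and treated their unions by a composition argument. Such arguments use only the fact that inflation preserves bounded description complexity. For a union of $n$ inflated sets in $\mathbb R^d$, that fact gives $O(n^d)$ vertices.

We show that the roundness of the ball saves almost a factor of $n$ when the sets have codimension at least two and constant description complexity. In $\mathbb R^3$ the radii may be arbitrary. In higher dimensions we require their ratios to be bounded. To our knowledge, no subcubic bound was known even for $n$ arbitrary solid tori in $\mathbb R^3$.

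The obstacle in higher dimensions is an older question about lower envelopes. Where inflated sets nearly touch, the space between them lies between two envelopes. The conjectured bound for overlaying two envelopes has been known only for functions of at most three variables [3], [14]. We prove it for any fixed number of variables and envelopes.

Chapter 2 gives definitions and prior work. Chapter 3 contains the proofs. Chapter 4 applies them to free space, range spaces, and moving sources.

# Chapter 2. Background, Definitions, and Prior Work

## 2.1 Definitions

Throughout, $\varepsilon>0$ is arbitrary. Implied constants may depend on $\varepsilon$, the dimensions, the number of function families, and the description complexity, but never on $n$. The letter $C$ denotes such a constant and may change from line to line.

**Definition 1 (Tame).** A set is *tame* if it is a Boolean combination of boundedly many polynomial inequalities of bounded degree. A partial function is tame if its graph is. We give a partial function the value $+\infty$ outside its domain.

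We use standard facts from [6]. A set defined from tame sets by a first-order formula of bounded length is tame. A tame set has $O(1)$ connected components, and it splits into $O(1)$ smooth tame cells.

**Definition 2 (Inflated Set).** For a nonempty closed tame set $A_i\subset\mathbb R^d$ and $r_i>0$, the *inflated set* is
$$K_i=\{v:\operatorname{dist}(v,A_i)\le r_i\}.$$

**Definition 3 (Corner).** A *corner* of $K_1,\dots,K_n$ is a set of $d$ indices, its *members*, for which some point $v$ satisfies $\operatorname{dist}(v,A_i)=r_i$ for every member $i$ and $v\notin K_j$ for every other $j$. We call $v$ a *witness*.

In general position, no $d+1$ of the surfaces $\operatorname{dist}(\cdot,A_i)=r_i$ meet, and any $d$ meet in finitely many points. The vertices of the union are then witnesses of corners, and each corner has $O(1)$ of them. We count corners because this needs no general position assumption.

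**Definition 4 (Winning Tuple).** Let $F_1,\dots,F_s$ be finite families of partial functions on $\mathbb R^m$. A function $f\in F_l$ *wins* at $x$ if $f(x)$ is finite and strictly smaller than the value of every other member of $F_l$. A tuple in $F_1\times\dots\times F_s$ is *winning* if all its entries win at a common point.

## 2.2 Prior Work on Unions and Envelopes

A union of $n$ disks has $O(n)$ vertices [13]. In $\mathbb R^3$, Agarwal and Sharir [4] proved $O(n^{2+\varepsilon})$ for lines or disjoint triangles inflated by a common radius. Ezra [8] allowed arbitrary radii for lines. Aronov, Efrat, Koltun, and Sharir [5] proved $O(n^{d-1+\varepsilon})$ for round objects when $d=3,4$. This covers inflated sets whose diameter is at most a constant times their radius. See [2] for a survey.

From [4] and [5] we take the idea of viewing round boundaries as envelopes in a well-chosen direction. From [8] we take the idea of recursing on the number of objects that already behave as envelopes.

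One envelope of $m$-variate functions has complexity $O(n^{m+\varepsilon})$, by Halperin and Sharir [11] and Sharir [15]. The same bound for the overlay of two envelopes is due to Agarwal, Schwarzkopf, and Sharir [3] for $m=2$, and to Koltun and Sharir [14] for $m=3$. Our proof builds on the charging scheme and index of [11], [15], and on the sampling method of Clarkson and Shor [7].

## 2.3 Tools from Real Algebraic Geometry

A *Nash* function is a smooth semialgebraic function.

**Theorem 1 (Extension and Approximation).** A continuous semialgebraic function on a closed semialgebraic subset of $\mathbb R^N$ extends to one on $\mathbb R^N$. If $f$ and $\delta>0$ are continuous and semialgebraic on $\mathbb R^N$, then some Nash function $\tilde f$ satisfies $|f-\tilde f|<\delta$ [6, 2.6.9 and 8.8.4].

**Theorem 2 (Polynomial Partitioning).** For $n$ algebraic hypersurfaces of bounded degree in $\mathbb R^q$ and any $D\ge1$, there is a nonzero polynomial $P$ of degree at most $D$ such that each of the $O(D^q)$ components of $\{P\ne0\}$ meets $O(n/D)$ of the hypersurfaces [10].

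**Theorem 3 (Nets).** A range space defined by a first-order formula of bounded length and degree over the reals has bounded VC-dimension [9]. Consequently, for $g\ge2$, any $n$ elements contain $O(g\log g)$ that meet every range holding more than $n/g$ of the elements [12].

We need two consequences. The first is a standard recursion, as in [1]. A set *crosses* another if it meets it without containing it.

**Lemma 1 (Cutting).** Let $S_1,\dots,S_n$ be tame subsets of a tame set $A$ of dimension at most $q$, and let $g\ge1$. Then $A$ has a partition into $O(g^{q+\varepsilon})$ parts, each crossed by at most $n/g$ of the $S_i$.

*Proof.* We use induction on $q$, the case $q=0$ being clear. By parametrizing the cells of $A$ we may assume $A=\mathbb R^q$. Apply Theorem 2 to hypersurfaces containing the boundaries of the $S_i$. Treat $\{P=0\}$ by induction, and recurse in each component of $\{P\ne0\}$ with the sets that cross it. The number of parts satisfies
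$$G(g)\le CD^q\,G(Cg/D)+O_D(g^{q-1+\varepsilon}),$$
with $G(g)=1$ for $g\le1$. A large constant $D$ gives the claim. ∎

**Lemma 2 (Smoothing).** Given finitely many tame partial functions on $\mathbb R^m$ and a finite set $W$, each $f$ can be replaced by a tame Nash function $\tilde f:\mathbb R^m\to\mathbb R$ so that $f(w)<g(w)$ implies $\tilde f(w)<\tilde g(w)$ for all $w\in W$.

*Proof.* Compose with an increasing semialgebraic bijection $\mathbb R\to(0,1)$, and replace $+\infty$ by $1$. All functions of the given complexity now have the form $\Psi(\cdot,\lambda)$ for one semialgebraic $\Psi:\mathbb R^N\to[0,1]$.

Split $\mathbb R^N$ into locally closed cells $\sigma$ on which $\Psi$ is continuous. The sets
$$\{(z,\tau):z\in\bar\sigma,\ \tau\ge1,\ \operatorname{dist}(z,\bar\sigma\setminus\sigma)\ge1/\tau\}$$
are closed and pairwise disjoint, and $\Psi(z)$ is continuous on their union. By Theorem 1, some Nash function $\tilde\Psi$ on $\mathbb R^{N+1}$ is within $1/(1+\tau^2)$ of $\Psi(z)$ there. Thus $\tilde\Psi(\cdot,\lambda,\tau)\to\Psi(\cdot,\lambda)$ pointwise as $\tau\to\infty$, with complexity independent of $\lambda$ and $\tau$. Take $\tau$ large. ∎

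# Chapter 3. Main Results

## 3.1 Problem Statement

**Problem 1.** How many corners can $n$ inflated sets in $\mathbb R^d$ have, if the sets being inflated have dimension at most $d-2$?

The restriction on dimension cannot simply be dropped. Inflating a widely spaced grid of hyperplanes gives $\Omega(n^d)$ corners.

## 3.2 Our Approach

We first bound the number of winning tuples. The charging scheme for envelopes saves one power of $n$, and we need it to save one power per family. Two additions make this possible. We walk through faces of any dimension, where the walks form trees with boundedly many leaves. We also sample each family at its own rate, and solve the recurrence with a weight that is locally almost a monomial.

We then reduce corners to winning tuples. Witnesses are grouped around a few pivot sets. Near a pivot, the inflated sets behave as envelopes over $\mathbb R^{d-1}$.

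## 3.3 Proof of the Upper Bound for Overlays

**Theorem 4 (Overlays).** Fix $m,s\ge1$. Any $s$ families of at most $n$ tame partial functions on $\mathbb R^m$ have $O(n^{m+\varepsilon})$ winning tuples.

### 3.3.1 Faces and Features

Choose one point for each winning tuple. By Lemma 2 we may assume that all functions are Nash and defined everywhere. A function belonging to several families is treated as several copies.

A *label* is a tuple $I=(I_1,\dots,I_s)$ with $I_l\subseteq F_l$. Its *type* is $a=(a_1,\dots,a_s)$, where $a_l=\max(|I_l|-1,0)$. It is *proper* if no $I_l$ is a singleton. Let $Z(I)$ be the set of points where, for every $l$, the functions in $I_l$ agree. When $I_l\neq\emptyset$, write $h_l$ for their common value.

Add small generic constants to the functions. This preserves the winning tuples, and by Sard's theorem it ensures the following.

**(G1)** The differences defining $Z(I)$ have independent gradients on $Z(I)$. So $Z(I)$ is empty or a manifold of dimension $m-\sum a_l$.

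The *$l$-level* of $x\in Z(I)$ is the number of $f\in F_l$ with $f(x)<h_l(x)$. It is zero if $I_l=\emptyset$. *Level zero* means that all $s$ levels vanish. An *extra tie* at $x$ is a function $f\in F_l\setminus I_l$ with $I_l\ne\emptyset$ and $f(x)=h_l(x)$. A *face* of $Z(I)$ is a component of the set of points with no extra tie. Levels are constant on a face.

Each winning tuple is a label of singletons that has a level-zero face. Theorem 4 therefore follows from the next statement.

**Proposition 1.** For tame Nash functions satisfying (G1), the number of level-zero faces, summed over all labels, is $O(n^{m+\varepsilon})$.

Let $\varphi(x)=\|x-o\|^2$ for a generic point $o$. A *feature* is a pair $(I,x)$ with $x$ critical for $\varphi|_{Z(I)}$. Its *dimension* is that of $Z(I)$.

**(G2)** Each label has $O(1)$ features, and no feature has an extra tie.

Indeed, $x$ is critical exactly when $o-x$ is normal to $Z(I)$. The normal bundle has dimension $m$, so its map to $\mathbb R^m$ has finite generic fibers. Its part over the points with an extra tie has dimension less than $m$, so the image of that part misses $o$.

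**Lemma 3.** Let $R$ be a face of $Z(I)$ whose closure contains a point with at least $c\ge0$ extra ties. Then $\bar R$ contains a feature $(I',x)$, where $I'$ is $I$ together with at least $c$ extra ties. Its levels are at most those of $R$. Each feature arises in this way from $O(1)$ pairs $(I,R)$.

*Proof.* Minimize $\varphi$ over the closed set of points of $\bar R$ with at least $c$ extra ties. Let $x$ be a minimizer, and add all its extra ties to $I$ to form $I'$.

By (G1), the differences $f-h_l$ of these ties belong to a local coordinate system on $Z(I)$. Near $x$, each face is therefore a union of some of at most $2^m$ open orthants. Since $R$ contains one of them, $\bar R$ contains a neighborhood of $x$ in $Z(I')$. Hence $x$ is critical on $Z(I')$. The claim about levels follows by continuity, and the last claim follows by counting sublabels and orthants. ∎

A component of $Z(I)$ is *clean* if none of its points has an extra tie. The *index* of a component is one plus the number of components of $Z(I)$ on which $\varphi$ has a strictly smaller minimum. Indices are bounded by a constant $J$.

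For $p\in(0,1]^s$, keep each function of $F_l$ independently with probability $p_l$. Measure levels and ties within this sample, and define:

- $T_e(p)$, the expected number of level-zero features of dimension $e$ with proper label;
- $T_{<e}=\sum_{e'<e}T_{e'}$ and $T=\sum_eT_e$;
- $N_a^j(p)$, the expected number of clean level-zero components of index at most $j$ with proper label of type $a$. Thus $N_a^0=0$.

Deleting the singletons from the label of a level-zero feature loses $O(1)$ information, because each singleton is the minimizer of its family at that point. By Lemma 3 with $c=0$, it remains to prove $T(1,\dots,1)=O(n^{m+\varepsilon})$.

Every feature lies in a face, and a face holds $O(1)$ features. A face is either a clean component or has an extra tie on its closure. Lemma 3 with $c=1$ gives
$$T_e\le C\Big(\sum_{a:\ \sum a_l=m-e}N_a^J+T_{<e}\Big).\tag{1}$$

### 3.3.2 Charging

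**Lemma 4.** Let $a$ be a type, $e=m-\sum a_l$, $l$ any family, and $k\ge2$ an integer. Obtain $p'$ from $p$ by dividing $p_l$ by $k$. Then, with $C$ independent of $k$,
$$N_a^j(p)\le Ck^{a_l}\,T(p')+Ck^{m+1}\big(N_a^{j-1}(p')+T_{<e}(p')\big).$$

*Proof.* If $a_l=0$, then $N_a^j(p)=N_a^j(p')\le T(p')$. So assume $a_l\ge1$.

*Sampling.* Call a feature or clean component *shallow* if its $l$-level is at most $k$, its other levels vanish, and no $I_{l'}$ with $l'\ne l$ is a singleton. For $c\ge1$,
$$\mathbb E\,\#\{\text{shallow features of dimension }e'\text{ with }|I_l|=c\}\le Ck^c\,T_{e'}(p').\tag{2}$$
For $c\ge2$, keep each sampled function of $F_l$ with probability $1/k$. The feature then survives with level zero with probability at least $k^{-c}/4$. For $c=1$, deleting the singleton leaves a level-zero feature that does not involve $F_l$, and at most $k+1$ shallow features give the same one. The first argument also bounds the expected number of shallow clean components of type $a$ and index below $j$ by $Ck^{a_l+1}N_a^{j-1}(p')$.

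*The first step.* Fix the sample. Let $\gamma\subseteq Z(I)$ be a component counted by $N_a^j$, and let $x$ minimize $\varphi$ on $\gamma$. At $x$ we have $d\varphi=\sum_f\lambda_f\,df$, where $f$ ranges over the functions of $I$ and the multipliers sum to zero within each family.

No $f\in I_l$ has $\lambda_f=0$. Otherwise $x$ would be critical for the label without $f$, contradicting (G2). So we can choose $f\in I_l$ with $\lambda_f>0$. Remove $f$ to get a label $\hat I$, and put $S=Z(\hat I)$.

The component $\gamma$ is a two-sided hypersurface in $S$, and $d\varphi|_S=\lambda_f\,d(f-h_l)|_S$ at $x$. Let $R_1$ be the face of $S$ adjoining $\gamma$ on the side $f<h_l$. Its $l$-level is one, its other levels vanish, and
$$\inf_{R_1}\varphi<\min_\gamma\varphi.$$

*The walk.* Call a face $R$ of $S$ *regular* if $\bar R$ contains no critical point of $\varphi|_S$ and no point with two extra ties. For each regular $R$, fix once a minimizer $y$ of $\varphi$ on $\bar R$. It has exactly one extra tie $g$. Let $\gamma(R)$ be the component of $Z(\hat I+g)$ through $y$.

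The set $\gamma(R)\cap\bar R$ is closed in $\gamma(R)$, and by regularity it is also open. Hence $\gamma(R)$ lies in $\bar R$ and is clean, and $(\hat I+g,y)$ is a feature. Let $R^+$ be the face on the other side of $\gamma(R)$. Since $y$ is not critical on $S$,
$$\inf_{R^+}\varphi<\min_{\gamma(R)}\varphi=\inf_R\varphi.$$

Put $R_{i+1}=R_i^+$, and stop at the first $i$ for which one of the following holds.

1. $R_i$ is not regular.
2. The function tying along $\gamma(R_i)$ is not in $F_l$.
3. That function is $f$.
4. $i=k$.

On each visited face, $f<h_l$, the $l$-level is at most $k$, and the other levels vanish.

*Each face is visited by $O(1)$ walks.* Consider all walks that visit a face $R$ of $Z(\hat I)$, up to their arrival there. They form a tree rooted at $R$, with an edge $\gamma(R')$ from each earlier face $R'$ to $(R')^+$. Attach one leaf for each walk to its first face, using its starting component as the edge. Mark each edge with the function that ties along it. A function $g$ marks $O(1)$ edges, because $Z(\hat I+g)$ has $O(1)$ components.

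Fix one walk, with removed function $f$. On its path, only the leaf edge is marked $f$. Every other leaf-to-root path also has an edge marked $f$. Indeed, either its leaf edge is so marked, or $f>h_l$ on its first face while $f<h_l$ on $R$. So each branch hanging off the fixed path contains an edge marked $f$, and there are at most $C$ such branches.

This holds for every leaf. A descent from the root that chooses children uniformly at random therefore reaches each leaf with probability at least $2^{-C}$. Hence there are at most $2^C$ leaves.

*Counting.* We bound the expected number of walks that stop in each way.

1. If $\bar R_i$ contains a critical point of $\varphi|_S$, that point is a shallow feature with $a_l$ functions from $F_l$. By (2), these walks contribute $Ck^{a_l}T(p')$. Otherwise, Lemma 3 with $c=2$ gives a shallow feature of dimension less than $e$. These walks contribute $Ck^{m+1}T_{<e}(p')$.
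2. The component $\gamma(R_i)$ carries a shallow feature with $a_l$ functions from $F_l$. The contribution is $Ck^{a_l}T(p')$.
3. The component $\gamma(R_i)$ is a shallow clean component of $Z(I)$ with smaller index than $\gamma$. The contribution is $Ck^{a_l+1}N_a^{j-1}(p')$.
4. The walk has passed $k-1$ distinct shallow features with $a_l+1$ functions from $F_l$. Each such feature is passed by $O(1)$ walks. The contribution is $(C/k)\,k^{a_l+1}T(p')$. ∎

### 3.3.3 Solving the Recurrence

Call $u\in\mathbb R_{\ge0}^s$ *admissible* if $\sum u_l\ge m+\varepsilon/2$. For $L\ge1$, define
$$M_L(p,u)=\max_{\kappa\in[1,L]^s}T(p_1/\kappa_1,\dots,p_s/\kappa_s)\prod_l\kappa_l^{u_l}.$$

**Lemma 5.** There is a constant $L$ such that $T(p)\le\frac14M_L(p,u)$ for all $p$ and all admissible $u$.

*Proof.* Call a quantity $X(p)$ *negligible* if for every $\delta>0$ there is a constant $L$ with $X(p)\le\delta M_L(p,u)$ for all $p$ and all admissible $u$. Sums and constant multiples of negligible quantities are negligible. By (1) and induction on $e$ and then on $j$, it suffices to show that $N_a^j$ is negligible whenever $X=N_a^{j-1}+T_{<e}$ is.

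Since $\sum a_l\le m$, some $l$ satisfies $u_l\ge a_l+\varepsilon/(2s)$. Apply Lemma 4 to that family, with a constant $k$ such that $Ck^{-\varepsilon/(2s)}\le\delta/2$. The first term is at most $\frac\delta2M_k(p,u)$. As $X$ is negligible, there is a constant $L'$ for which the second term is at most
$$\tfrac\delta2M_{L'}(p',u)\le\tfrac\delta2M_{kL'}(p,u).\qquad∎$$

*Proof of Proposition 1.* Put $\beta=m+\varepsilon$, and choose $\theta>0$ with $\beta\theta\ln^2L\le1$. Define
$$\Sigma=\sum_l(p_ln)^\theta,\qquad w(p)=(1+\Sigma)^{\beta/\theta},\qquad u_l=\frac{\beta(p_ln)^\theta}{1+\Sigma}.$$
For $\kappa\in[1,L]^s$, the inequality $(1-\kappa_l^{-\theta})/\theta\ge\ln\kappa_l-\frac\theta2\ln^2L$ gives
$$\frac{w(p/\kappa)}{w(p)}=\Big(1-\sum_l\frac{u_l}{\beta}\big(1-\kappa_l^{-\theta}\big)\Big)^{\beta/\theta}\le2\prod_l\kappa_l^{-u_l}.$$

Let $A=\sup_pT(p)/w(p)$, which is finite. If $u$ is admissible, then $M_L(p,u)\le2Aw(p)$, so Lemma 5 gives $T(p)\le\frac A2w(p)$.

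If $u$ is not admissible, then $\Sigma<(2m+\varepsilon)/\varepsilon$, so every $p_ln$ is bounded by a constant. A proper label with $Z(I)\ne\emptyset$ has at most $2m$ functions, so in this case $T(p)\le C$.

Thus $A\le\max(A/2,C)$, which forces $A\le C$. Finally,
$$T(1,\dots,1)\le C(1+sn^\theta)^{\beta/\theta}=O(n^{m+\varepsilon}).\qquad∎$$

## 3.4 From Inflated Sets to Envelopes

**Lemma 6 (Frames).** There are $c\in(0,1)$ and finitely many orthonormal frames of $\mathbb R^d$ with the following property. For any $2d$ unit vectors, one of the frames makes every coordinate of every vector at least $c$ in absolute value.

*Proof.* For each tuple of vectors, a generic frame makes all coordinates nonzero. Apply continuity and compactness. ∎

In such a frame, write points as $(z,y)\in\mathbb R^{d-1}\times\mathbb R$, and let $e_y$ be the last basis vector. Define the *transversal boundary*
$$\Gamma_i=\{v:\exists a\in A_i,\ \|a-v\|=\operatorname{dist}(v,A_i)=r_i,\ |\langle a-v,e_y\rangle|\ge cr_i\}.$$

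**Lemma 7 (Windows).** Let $y_0$ and $H$ be tame partial functions on $\mathbb R^{d-1}$. There are two families $\{f_i^+\}$ and $\{f_i^-\}$ of tame partial functions with the following property. If $v=(z,y)\in\Gamma_i$ and
$$|y-y_0(z)|\le H(z)\le cr_i,$$
then for one sign $\sigma$, the value $f_i^\sigma(z)$ is finite and smaller than $f_j^\sigma(z)$ for every $j$ with $v\notin K_j$.

*Proof.* Put $q=(z,y_0(z)+\sigma H(z))$. If $q\in K_j$, let $\ell_j\in[0,\infty]$ be the distance one can travel from $q$ in direction $-\sigma e_y$ without leaving $K_j$, and set $f_j^\sigma(z)=1/(1+\ell_j)$. Otherwise leave $f_j^\sigma(z)$ undefined.

Choose $\sigma$ so that $\langle a-v,\sigma e_y\rangle\ge cr_i$, with $a$ as in the definition of $\Gamma_i$. Then $q=v+\tau\sigma e_y$ with $0\le\tau\le2cr_i$. The segment $vq$ lies in the ball of radius $r_i$ about $a$, so $\ell_i\ge\tau$. If $v\notin K_j$, then $\ell_j$ is undefined or less than $\tau$, since $K_j$ is closed. ∎

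**Lemma 8 (Localization).** Let $X$ be a tame set with a tame metric, allowing infinite distances. Let $C_1,\dots,C_n\subseteq X$ be tame of dimension at most $q$. Let $W$ be a list of $n^{O(1)}$ points, each within distance $1$ of a point of some $C_i$. Then $W$ can be partitioned into groups such that:

- each group has a *pivot* $C_j$, and each of its points is within distance $\Lambda$ of a point of $C_j$;
- $\sum_\iota n_\iota^{q+1}=O(n^{q+1+\varepsilon})$, where $n_\iota$ counts the sets having a point within distance $1$ of some point of group $\iota$.

The constant $\Lambda$ depends only on $q$ and $\varepsilon$.

*Proof.* Put $\eta=\varepsilon/(q+3)$. Let $B_\lambda(w)$ be the set of indices $i$ such that $C_i$ has a point within $\lambda$ of $w$. For some $\lambda=3^h$ with $0\le h\le\lceil1/\eta\rceil$, we have
$$|B_{3\lambda}(w)|\le n^\eta|B_\lambda(w)|.$$
Sort $W$ into $O(\log n)$ classes by this $\lambda$ and by the power of two $\nu$ with $\nu\le|B_\lambda(w)|<2\nu$.

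In one class, a random choice shows that $O((n/\nu)\log n)$ pivots suffice to meet every $B_\lambda(w)$. Assign to $w$ such a pivot $C_j$ and a point $a_w\in C_j$ within $\lambda$ of $w$. Let $S_i$ consist of the points of $C_j$ within $2\lambda$ of a point of $C_i$. Then $a_w\in S_i$ for every $i\in B_1(w)$, and $a_w$ lies in at most $2n^\eta\nu$ of the $S_i$.

Apply Lemma 1 to $C_j$ with $g=n/\nu$, and group the points $w$ by the part containing $a_w$. Each $S_i$ meeting that part either crosses it or contains $a_w$, so $n_\iota\le3n^\eta\nu$. The class therefore contributes
$$O\big((n/\nu)^{q+1+\eta}(n^\eta\nu)^{q+1}\log n\big)$$
to the sum. Adding over the classes proves the lemma. ∎

In the next two proofs we color the inflated sets randomly with $d$ colors. We keep only the corners with one member of each color. For some coloring these are a constant fraction of all corners. We fix a witness for each.

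## 3.5 Upper Bound for Comparable Radii in Every Dimension

**Theorem 5.** Fix $d\ge2$ and $\Delta\ge1$. Let $A_1,\dots,A_n\subset\mathbb R^d$ be closed tame sets of dimension at most $d-2$, and suppose $\max r_i\le\Delta\min r_i$. Then the inflated sets have $O(n^{d-1+\varepsilon})$ corners, with a constant that also depends on $\Delta$.

*Proof.* Scale so that all radii lie in $[1,\Delta]$. Apply Lemma 8 to the witnesses and the sets $A_i$, with Euclidean distance divided by $\Delta$. Consider a group with pivot $A_j$, and a witness $v=(z,y)$ in it. The distance $\rho=\operatorname{dist}(v,A_j)$ lies in $[1,\Lambda\Delta]$.

Use Lemma 6 on the directions from $v$ to its nearest points on the $d$ members and on the pivot. In the resulting frame, $v\in\Gamma_i$ for every member $i$. Moreover, one of the points $v\pm ce_y$ has squared distance at most
$$\rho^2-2c^2\rho+c^2\le\rho^2-c^2$$
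from $A_j$.

Choose a multiple $\mu$ of $c^2$ with $\rho^2-c^2\le\mu<\rho^2$. There are $O(1)$ possibilities. The vertical line through $v$ meets $\{\operatorname{dist}(\cdot,A_j)^2\le\mu\}$ in $O(1)$ intervals, and one of their endpoints is within $c$ of $v$. Listed in order, these endpoints are $O(1)$ tame partial functions of $z$. Hence one of them, $y_0$, satisfies $|y-y_0(z)|\le c$.

Apply Lemma 7 with $H=c$. Split the group into $O(1)$ subgroups by the frame, the function $y_0$, and the $d$ signs. In each subgroup, the corners are distinct winning tuples for $d$ families of at most $n_\iota$ functions on $\mathbb R^{d-1}$, one family per color. By Theorem 4, the total is
$$O\Big(\sum_\iota n_\iota^{d-1+\varepsilon}\Big)=O(n^{d-1+2\varepsilon}).$$
As $\varepsilon$ is arbitrary, the theorem follows. ∎

## 3.6 Upper Bound for Curves with Arbitrary Radii

When the radii differ greatly, no single window height serves all members of a corner. We convert the colors into envelopes one at a time, using a standard planar decomposition.

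**Lemma 9.** Let $F_1,\dots,F_s$ be a fixed number of families of at most $n$ tame partial functions on $\mathbb R^2$, let $W$ be finite, and let $g\ge2$. Then $W$ has a partition into $O(g^{2+\varepsilon})$ parts with the following property. For each part and each $l$, there is a *ceiling* $f_l\in F_l$ such that at most $n/g$ functions of $F_l$ are smaller than $f_l$ somewhere on the part.

*Proof.* Apply Lemma 2 and arrange (G1). Consider the ranges
$$\{f\in F_l:f<f'\text{ somewhere on }\sigma\},$$
where $f'\in F_l$ and $\sigma$ is a tame cell. By Theorem 3, each family has a net of size $O(g\log g)$ for these ranges.

By Proposition 1, the overlay of the minimization diagrams of the nets has $O(g^{2+\varepsilon})$ vertices and edges. Its edges are arcs of tame curves. Its vertical decomposition [16] therefore has $O(g^{2+\varepsilon})$ cells, of complexity independent of $g$. On each cell, one function $f_l$ is minimal in the $l$th net throughout. The range defined by $f_l$ and the cell misses the net, so it has at most $n/g$ elements. ∎

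**Theorem 6.** Let $A_1,\dots,A_n\subset\mathbb R^3$ be closed tame sets of dimension at most one. For arbitrary positive radii, the inflated sets have $O(n^{2+\varepsilon})$ corners.

*Proof.* Put $\eta=\varepsilon/3$.

*Normalization.* Cover each $A_i$ by $O(1)$ closed connected tame pieces. Choose them so that in each piece, all chords make an angle at most $c/2$ with a fixed axis. Replace each $A_i$ by a random one of its pieces. Each corner survives with constant probability.

Apply Lemma 6 to the three axes and three nearest-point directions of each corner. After losing another constant factor, one frame $(t,x,y)$ serves all corners, so each witness lies in $\Gamma_i$ for each member $i$. Discard the sets that belong to no remaining corner.

Each $A_i$ is now the graph of a $(2/c)$-Lipschitz map over an interval of the $t$-axis. Extend that map by constants, and let $\xi_i(t)$ be its $x$-coordinate. Every $(t,x,y)\in K_i$ satisfies
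$$|x-\xi_i(t)|\le3r_i/c.\tag{3}$$

A smooth curve in $\Gamma_i$ through $v$ avoids the open ball of radius $r_i$ about the point $a$ in the definition of $\Gamma_i$. So it is orthogonal to $a-v$ at $v$. Consequently, each slice of $\Gamma_i$ at fixed $t$ consists of $O(1)$ points and graphs of slope at most $1/c$. Thus, for a constant $C_0$:

**(S)** The part of a slice over an $x$-interval of length $\omega$ projects to a subset of the $y$-axis of total length at most $C_0\omega$.

Let $\Lambda$ be the constant of Lemma 8 for $q=1$ and exponent $\eta$, and put $\delta=c/(\Lambda C_0)$. The *walls* of $A_i$ are the $O(1)$ functions $\xi_i(t)+h\delta r_i$, for integers $|h|\le5/(c\delta)$. By (3), each member of a corner has consecutive walls $w^-,w^+$ with $w^-(t)<x\le w^+(t)$ at the witness.

*Induction.* Consider subcollections with at most $n$ sets of each color, together with some of their corners. Call a color *resolved* if its sets have been assigned tame partial functions of $(t,x)$ such that, at every witness, the member of that color wins.

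We prove by downward induction on $j$ that, for every $\varepsilon$, there are $O(n^{2+\varepsilon})$ corners when $j$ colors are resolved. The case $j=3$ is Theorem 4, and the case $j=0$ is our goal. Fix $j<3$ and a complexity bound for the resolving functions. Let $Q(n)$ be the largest possible number of corners.

Using the walls $w$ of all unresolved colors, form two more families: the functions $w(t)-x$ restricted to where they are nonnegative, and the functions $x-w(t)$ restricted to where they are positive. Apply Lemma 9 to these and to the resolving families, at the projected witnesses, with exponent $\eta$ and a large constant $g$.

In one part, call a set *listed* if one of its functions is a ceiling, or is below the ceiling of its family somewhere on the part. For $n\ge g$, there are $O(n/g)$ listed sets. Members of resolved colors are always listed. The corners in the part whose members are all listed number at most $Q(Cn/g)$.

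*Corners with an unlisted member.* Let $i$ be an unlisted member, and let $\alpha,\beta$ be the walls that give the two wall ceilings. At the witness,
$$w^-(t)\le\alpha(t)<x\le\beta(t)\le w^+(t).$$
Hence $\omega(t)=\beta(t)-\alpha(t)$ satisfies $0<\omega(t)\le\delta r_i$.

On $X=\{(t,y):\omega(t)>0\}$, give two points the distance $|y-y'|/(C_0\omega(t))$ if they share $t$, and infinite distance otherwise. For every set $A_k$, let $Y_k(t)$ be the $y$-projection of the slice of $\Gamma_k$ over $[\alpha(t),\beta(t)]$. Put
$$C_k=\{(t,y)\in X:y\in\partial Y_k(t)\}.$$
These sets are tame of dimension at most one. By (S), the point $(t,y)$ of a witness is within distance $1$ of $C_k$ for each member $k$.

Apply Lemma 8, obtaining groups with $\sum n_\iota^2=O(n^{2+\eta})$. A pivot is a union of $O(1)$ graphs of tame functions of $t$. For each witness in its group, one of these functions $y_0$ satisfies
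$$|y-y_0(t)|\le H(t):=\Lambda C_0\,\omega(t)\le cr_i.$$
So Lemma 7 applies to the unlisted member $i$. Split each group by $y_0$, the sign, and the color of $i$. Each subgroup has $j+1$ resolved colors and involves at most $n_\iota$ sets. By induction, these corners number
$$O\Big(\sum_\iota n_\iota^{2+\eta}\Big)=O(n^{2+2\eta}).$$

Summing over the parts gives
$$Q(n)\le Cg^{2+\eta}Q(Cn/g)+O_g(n^{2+2\eta}),$$
with $C$ independent of $g$. For a large constant $g$, this yields $Q(n)=O(n^{2+3\eta})$. ∎

## 3.7 Lower Bound

A standard grid shows that the exponents in Theorems 5 and 6 are optimal up to $\varepsilon$. Inside the hyperplane $y=0$, take the $(d-2)$-flats
$$z_1=4q,\qquad z_1=4q+1,\qquad z_l=4q\quad(2\le l\le d-1),$$
for $1\le q\le N$. Inflate these $n=dN$ flats by radius one. Each point
$$\big(4q_1+\tfrac12,\dots,4q_{d-1}+\tfrac12,\tfrac{\sqrt3}2\big)$$
witnesses a different corner. This gives $N^{d-1}=\Omega(n^{d-1})$ corners.

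# Chapter 4. Applications

## 4.1 Free Space and Shallow Ranges

Each point $v$ defines the range $D(v)=\{i:v\in K_i\}$. Counting sign conditions bounds the number of ranges by $O(n^d)$. Small ranges obey a better bound.

**Corollary 1.** Under the hypotheses of Theorem 5, or of Theorem 6 with $d=3$, the complement of $\bigcup K_i$ has $O(n^{d-1+\varepsilon})$ components. For $2\le k\le n$, there are $O(kn^{d-1+\varepsilon})$ ranges of size at most $k$. No general position is required.

*Proof.* Choose a point for each component and each range. Increase the radii slightly and generically. These points keep their ranges, and no $d+1$ of the surfaces $\operatorname{dist}(\cdot,A_i)=r_i$ now meet. For a range $D$, consider the closed set
$$E_D=\{v:\operatorname{dist}(v,A_i)\le r_i\text{ for }i\in D,\ \operatorname{dist}(v,A_i)\ge r_i\text{ for }i\notin D\}.$$
Points chosen in distinct components of the original complement lie in distinct components of $E_\emptyset$.

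In a component of $E_D$, take a point lying on a largest set $I$ of the surfaces. Let $Z$ be the component of their intersection through that point. Then $Z\cap E_D$ is closed in $Z$, and by maximality its component through the point is open in $Z$. So $Z\subseteq E_D$, and $Z$ determines $D$ up to $2^d$ choices.

There are $O(n^{d-1})$ such components $Z$ with $|I|<d$. If $|I|=d$ and $|D|\le k$, then $I$ is a corner of a sample of rate $1/k$ with probability at least $k^{-d}/4$. So the number of such $I$ is $O(k^d(n/k)^{d-1+\varepsilon})$. ∎

In particular, a ball moving among $n$ tame wires of arbitrary thicknesses in $\mathbb R^3$ has $O(n^{2+\varepsilon})$ components of free positions.

## 4.2 Moving Sources

The trajectory model of [17] labels a location by whether a source passed near it. Suppose $n$ sources move in the plane along continuous tame trajectories $c_i:\mathbb R\to\mathbb R^2$, each with its own radius $r_i$. The *exposure set* of a location $x$ at time $t$ is $\{i:\|x-c_i(t)\|\le r_i\}$.

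For $2\le k\le n$, there are $O(kn^{2+\varepsilon})$ distinct exposure sets of size at most $k$, over all locations and times. To see this, choose $(t,x)$ for each one, and inflate the curves $\{(Mt',c_i(t')):t'\in\mathbb R\}$. For large $M$, continuity makes the range of $(Mt,x)$ equal to the exposure set. Corollary 1 applies.

## 4.3 Overlays and Regions Between Envelopes

Consider a fixed number $s$ of families of $n$ continuous tame functions on $\mathbb R^m$. In general position, a vertex of the overlay of their lower envelopes is a point at which the families have $m+s$ minimizers in total, and each choice of minimizers gives $O(1)$ vertices.

Fix the number of minimizers in each family, and split that family randomly into the same number of subfamilies. With constant probability, the minimizers form a winning tuple. By Theorem 4, the overlay has $O(n^{m+\varepsilon})$ vertices.

Negating one family gives the same bound for the vertices of the region between a lower envelope and an upper envelope in $\mathbb R^{m+1}$, again in general position.

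# Chapter 5. Conclusion

We have bounded overlays of tame envelopes in every fixed dimension. From this we obtained nearly tight bounds for unions of inflated tame sets of codimension at least two, with comparable radii in every dimension and arbitrary radii in $\mathbb R^3$. We have not settled arbitrary radii for $d\ge4$. Our proof of Theorem 6 relies on the planar decomposition in Lemma 9, and we do not know whether that lemma holds with exponent $m$ in $\mathbb R^m$.

# References

[1] P. K. Agarwal, B. Aronov, E. Ezra, and J. Zahl. Efficient algorithm for generalized polynomial partitioning and its applications. *SIAM J. Comput.* 50, 2021.

[2] P. K. Agarwal, J. Pach, and M. Sharir. State of the union (of geometric objects). *Contemp. Math.* 453, 2008.

[3] P. K. Agarwal, O. Schwarzkopf, and M. Sharir. The overlay of lower envelopes and its applications. *Discrete Comput. Geom.* 15, 1996.

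[4] P. K. Agarwal and M. Sharir. Pipes, cigars, and kreplach: the union of Minkowski sums in three dimensions. *Discrete Comput. Geom.* 24, 2000.

[5] B. Aronov, A. Efrat, V. Koltun, and M. Sharir. On the union of κ-round objects in three and four dimensions. *Discrete Comput. Geom.* 36, 2006.

[6] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[7] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[8] E. Ezra. On the union of cylinders in three dimensions. *Discrete Comput. Geom.* 45, 2011.

[9] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[10] L. Guth. Polynomial partitioning for a set of varieties. *Math. Proc. Cambridge Philos. Soc.* 159, 2015.

[11] D. Halperin and M. Sharir. New bounds for lower envelopes in three dimensions, with applications to visibility in terrains. *Discrete Comput. Geom.* 12, 1994.

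[12] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

[13] K. Kedem, R. Livne, J. Pach, and M. Sharir. On the union of Jordan regions and collision-free translational motion amidst polygonal obstacles. *Discrete Comput. Geom.* 1, 1986.

[14] V. Koltun and M. Sharir. The partition technique for overlays of envelopes. *SIAM J. Comput.* 32, 2003.

[15] M. Sharir. Almost tight upper bounds for lower envelopes in higher dimensions. *Discrete Comput. Geom.* 12, 1994.

[16] M. Sharir and P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press, 1995.

[17] A. Watkins. *Using Existential Theory of the Reals to Bound VC-Dimension*. Senior thesis, UUCS-20-008, University of Utah, 2020.
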